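# A Short Proof of the Regret Bound for Bandits with Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the regret bound of Verma and Hanawal (2021) for UCB-CV, an algorithm for Gaussian bandits with control variates. We prove their theorem, as stated, in one paragraph. The proof is short because a constant in the bound is infinite on every instance. We therefore also prove a finite bound for the same algorithm, with leading term $12(1-\rho_i^2)\sigma_i^2\log T/\Delta_i$ for small gaps. For large horizons it implies the published inequality, with its original constants, even after the divergent factor is deleted. A counterexample shows that once the divergence is removed, the published inequality cannot hold for all horizons.

## 1 Introduction

In a stochastic multi-armed bandit problem, the cost of exploring an arm depends on how noisy its rewards are. Part of this noise can be removed if each reward comes with a Control Variate (CV), a correlated observation whose mean is known. Verma and Hanawal (2021) built the algorithm UCB-CV on this idea. Their main theorem bounds its regret in terms of the reduced variances $(1-\rho_i^2)\sigma_i^2$.

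Their bound contains a quantity $C_{T,i,q}$, the expectation of a function of the number of plays of arm $i$. This function has a pole at the number of plays made during initialization. We show that an arm is abandoned right after initialization with positive probability. That proves the theorem, but also shows that it gives no guarantee by itself. Our contributions are the following:

- In Section 4, we prove the theorem of Verma and Hanawal for every horizon and any number of CVs (Theorem 1). The proof uses no lemma and no concentration inequality.
- In Section 5, we prove a finite logarithmic bound for every horizon (Theorem 2). From it we recover the published inequality with a finite right-hand side for large horizons (Corollary 1).
- We show that the restriction to large horizons cannot be removed, even by enlarging the additive constant (Proposition 1).

### 1.1 Related Work

**Bandits with control variates:** The only earlier argument for Theorem 1 that we know is that of Verma and Hanawal (2021). It runs through eight lemmas and has two gaps (Remark 2). Verma et al. (2026) extend the algorithm to CVs that are only sometimes observed. The closest work to our Theorem 2 is Ji et al. (2025), who note that the UCB-CV bound is hard to compare with standard ones. They analyze a related algorithm, with one auxiliary variable and a different confidence level, and obtain a better and asymptotically optimal leading constant. We are not aware of an earlier observation that $C_{T,i,q}$ is infinite.

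**Bandits with unknown variance:** Our decomposition of the number of plays is the standard one (Auer et al., 2002; Cowan et al., 2015), and the form of our sample size threshold follows Cowan et al. Student tail estimates like Lemma 2 appear in Honda and Takemura (2014) and Ji et al. (2025). Peeling is a standard way to handle random sample sizes (Garivier and Cappé, 2011). Reverdy et al. (2021) correct a misapplied concentration bound for an index based on normal quantiles.

**Regression:** The regression view of CVs is classical (Lavenberg and Welch, 1981; Nelson, 1990). The independent increments used in Lemma 1 are familiar from sequential analysis (Jennison and Turnbull, 1997). We prove what we need from these sources.

## 2 Control Variates as Regression

Let a reward $X$ and a vector $W\in\mathbb R^q$ of $q\ge1$ CVs be jointly normal with nonsingular covariance. Write $\mu=\mathbb E X$, $\sigma^2=\operatorname{Var}X$ and $\omega=\mathbb EW$, and let $\rho$ be the multiple correlation coefficient. Then
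$$X=\mu+\beta^\top(W-\omega)+\tau\xi,\qquad \tau^2=(1-\rho^2)\sigma^2>0,$$
where $\beta\in\mathbb R^q$ and $\xi$ is standard normal and independent of $W$. Nonsingularity is implicit in Verma and Hanawal (2021), whose Student statistic is otherwise undefined.

Given $s\ge q+2$ independent samples, let $Y$ be the matrix with rows $(1,(W_r-\omega)^\top)$, and regress the rewards on $Y$ by least squares. Throughout, we write
$$d=s-q-1.$$
The CV estimator $\hat\mu^c_s$ is the fitted intercept. Its estimated variance is $\hat\nu_s=(Y^\top Y)^{-1}_{11}\,\mathrm{RSS}_s/d$, where $\mathrm{RSS}_s$ is the residual sum of squares.

## 3 Problem Setting

There are $K\ge2$ arms, each as in Section 2, and a subscript $i$ marks the quantities of arm $i$. The learner knows each $\omega_i$. In every round it selects an arm and observes a fresh reward and CV vector from that arm. As usual, we may draw an independent sequence of samples for each arm in advance and reveal the $s$-th sample at the $s$-th play (Lattimore and Szepesvári, 2020, Section 4.6).

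Let $i^\star$ be the optimal arm, let $\Delta_i=\mu_{i^\star}-\mu_i>0$ for $i\ne i^\star$, and let $N_i(t)$ count the plays of arm $i$ in the first $t$ rounds. The regret is
$$\mathfrak R_T=\sum_{i\ne i^\star}\Delta_i\,\mathbb E[N_i(T)].$$

## 4 Normally Distributed Rewards and Control Variates

### 4.1 Algorithm: UCB-CV

Let $V_{t,s}$ be the $1-t^{-2}$ quantile of Student's distribution with $s-q-1$ degrees of freedom. This is $V^{(2)}_{t,s,q}$ in the notation of Verma and Hanawal, whose theorem takes the exploration parameter $\alpha=2$. The index of arm $i$ at time $t$, computed from its first $s$ samples, is
$$U_{t,s,i}=\hat\mu^c_{s,i}+V_{t,s}\sqrt{\hat\nu_{s,i}}.$$
It is nondecreasing in $t$.

UCB-CV begins with $Q=q+2$ plays of every arm. In each later round $t+1$, it plays an arm maximizing $U_{t,N_i(t),i}$. We always take $T\ge KQ$, so that initialization is complete.

### 4.2 Analysis of UCB-CV

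We now state and prove the main theorem of Verma and Hanawal (2021).

**Theorem 1.** *Let*
$$C_{T,i,q}=\mathbb E\left[\frac{N_i(T)-2}{N_i(T)-q-2}\left(\frac{V_{T,N_i(T)}}{V_{T,T}}\right)^2\right],$$
*where $q/0=+\infty$. The regret of UCB-CV satisfies*
$$\mathfrak R_T\le\sum_{i\ne i^\star}\left(\frac{4V_{T,T}^2\,C_{T,i,q}\,(1-\rho_i^2)\sigma_i^2}{\Delta_i}+\frac{\Delta_i\pi^2}{3}+\Delta_i\right).\tag{1}$$

*Proof.* Fix $i\ne i^\star$. Let $M=\min_{Q\le s\le t\le T}U_{t,s,i^\star}$ and $A_b=\{U_{T,Q,i}<M+b\}$. Both random variables are finite, so $\mathbb P(A_b)>0$ for some $b$. Subtracting $b$ from the first $Q$ rewards of arm $i$ lowers $U_{T,Q,i}$ by $b$ and leaves $M$ unchanged, so $A_0$ is a translate of $A_b$. The finitely many samples involved have an everywhere positive joint density, hence $\mathbb P(A_0)>0$. On $A_0$, arm $i$ is never selected after initialization, so $N_i(T)=q+2$. Thus $C_{T,i,q}=+\infty$, and (1) follows. ∎

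**Remark 1.** The value $q/0=+\infty$ is the correct one. The factor $(s-2)/(s-q-2)$ represents $s\operatorname{Var}(\hat\mu^c_s)/\tau^2$, and this variance is infinite at $s=q+2$ (Appendix A). The proof also covers the slightly different single-CV slope in Eq. (4) of Verma and Hanawal, since that index shifts with the rewards in the same way.

**Remark 2.** The published argument (their Appendix D) applies a fixed-sample tail bound conditionally on the number of plays. It also treats the variance estimator as unbiased given $N_i(T)$. Neither step is justified, because the number of plays depends on the samples. The same argument is invoked for longer initializations in their Remark 3, where (1) is false by Proposition 1 below.

## 5 Finite Bounds and General Initialization

We now allow any initialization length $Q\ge q+2$, which includes the original algorithm. For $Q\ge q+3$, the quantity $C_{T,i,q}$ is finite. An *absolute* constant depends on nothing, not even on $q$ or $K$.

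The first three results concern a single arm, so we drop the subscript $i$. They are proved in Appendix A.

**Lemma 1.** *The index can be written as*
$$U_{t,s}=\mu+\tau\,\frac{Z_s+V_{t,s}S_s}{\sqrt{J_s}},\tag{2}$$
*where $0<J_s\le s$, $S_s>0$, and the following hold.*

*(a) $Z_s\sim\mathcal N(0,1)$ and $dS_s^2\sim\chi^2_d$ are independent.*

*(b) The event $G_s=\{J_s\ge0.99d,\ |S_s^2-1|\le0.01\}$ fails with probability at most $4e^{-\gamma d}$, for an absolute constant $\gamma>0$.*

*(c) For all $u,x>0$, $\ \mathbb P(\exists s: J_s\le u,\ -Z_s\sqrt{J_s}\ge x)\le e^{-x^2/(2u)}$.*

**Lemma 2.** *For $t\ge2$,*
$$d\left[\left(\frac{t^4}{\pi^2d}\right)^{1/d}-1\right]\le V_{t,s}^2\le d\,(t^{4/d}-1).$$

These give a confidence bound that holds for all sample sizes at once.

**Lemma 3.** *There is an absolute constant $c$ such that, for $t\ge6$,*
$$\mathbb P\left(U_{t,s}<\mu\text{ for some }q+2\le s\le t\right)\le c\,t^{-1.05}.$$

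The next theorem is the finite regret guarantee. It and its corollary are proved in Appendix B.

**Theorem 2.** *Let $Q\ge q+2$ and $T\ge KQ$. For $i\ne i^\star$, put*
$$n_i=Q+\left\lceil\frac{4\log T}{\log\left(1+\Delta_i^2/(3\tau_i^2)\right)}\right\rceil .$$
*Then $\mathbb E[(N_i(T)-n_i)_+]\le c_0$ for an absolute constant $c_0$. Consequently,*
$$\mathfrak R_T\le\sum_{i\ne i^\star}\left(\frac{12(1-\rho_i^2)\sigma_i^2\log T}{\Delta_i}+\Delta_i\,(2\log T+Q+c_0+1)\right).$$

**Corollary 1.** *Fix an instance and $Q\ge q+2$.*

*(a) For all sufficiently large $T$,*
$$\mathfrak R_T\le\sum_{i\ne i^\star}\frac{4\,\mathbb E[V_{T,N_i(T)}^2]\,(1-\rho_i^2)\sigma_i^2}{\Delta_i}.\tag{3}$$

*(b) If $\Delta_i\le\tau_i$ for all $i\ne i^\star$, then (3) holds for every $T\ge KQ$ after adding $(Q+c_1)\sum_{i\ne i^\star}\Delta_i$ to its right-hand side. Here $c_1$ is an absolute constant.*

The right-hand side of (3) is always finite. It is smaller than that of (1), because $\mathbb E[V^2_{T,N_i(T)}]\le V_{T,T}^2C_{T,i,q}$. So for large $T$, part (a) proves (1) without using the pole.

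One could try to make (1) finite for all $T$ by taking $Q\ge q+3$, or by discarding the event on which the denominator vanishes. Our last result, proved in Appendix C, rules out both.

**Proposition 1.** *Let $q\ge1$, $Q\ge q+2$ and $A>0$. Restrict the expectation defining $C_{T,i,q}$ to the event $\{N_i(T)\ge q+3\}$, which changes nothing if $Q\ge q+3$. Then (1) fails for some two-armed instance and some $T\ge 2Q$, even with $\pi^2/3+1$ replaced by $A$.*

## 6 Conclusion

The published regret bound for UCB-CV follows from a translation argument, which also shows that its right-hand side is infinite. The benefit it was meant to express is real: the $\log T/\Delta_i$ term of the regret bound scales with $(1-\rho_i^2)\sigma_i^2$. We have not computed the absolute constants $c_0$ and $c_1$, and our proof would give large values. Finding small ones is a natural next step.

---

# Appendix

We use the following consequence of the convexity of the exponential function. For $a>0$,
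$$d\mapsto d\,(a^{1/d}-1)\ \text{ is nonincreasing on }(0,\infty)\text{ and is at least }\log a.\tag{4}$$

## A Regression and Confidence Bounds

**Proof of Lemma 1.** Let $E_s\subset\mathbb R^s$ be the orthogonal complement of the last $q$ columns of $Y$. Almost surely it has dimension $d+1$. Let $a_s$ be the projection of $\mathbf 1$ onto $E_s$, and put
$$J_s=|a_s|^2=\langle a_s,\mathbf 1\rangle,\qquad B_s=\langle a_s,(\xi_1,\dots,\xi_s)\rangle.$$
The vector $a_s$ is orthogonal to the CV columns and to the residual vector. Taking its inner product with the reward vector therefore gives $\hat\mu_s^c=\mu+\tau B_s/J_s$. The Schur complement formula gives $(Y^\top Y)^{-1}_{11}=1/J_s$. So (2) holds with $Z_s=B_s/\sqrt{J_s}$ and $S_s^2=\mathrm{RSS}_s/(d\tau^2)$.

(a) Condition on all the CVs. Then $Z_s$ is the coordinate of the noise along $a_s$, and $dS_s^2$ is the squared length of its projection onto the $d$-dimensional space $E_s\cap a_s^\perp$. They have the stated joint law, whatever the CVs are.

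(b) The law of $E_s$ is rotation invariant. Hence, with $g_1,\dots,g_s$ independent standard normals,
$$\frac{J_s}{s}\ \sim\ \frac{g_1^2+\dots+g_{d+1}^2}{g_1^2+\dots+g_s^2}.\tag{5}$$
Since $0.995/1.005>0.99$, the probability that $G_s$ fails is at most
$$\mathbb P(\chi^2_{d+1}<0.995d)+\mathbb P(\chi_s^2>1.005s)+\mathbb P(|\chi_d^2-d|>0.01d).$$
Chernoff's bound makes each of these four tails at most $e^{-\gamma d}$.

(c) For $r\le s$, the vector $a_r$ padded with zeros lies in $E_s$. Thus $\langle a_r,a_s\rangle=\langle a_r,\mathbf 1\rangle=J_r$. Given the CVs, $(B_s)$ is therefore a centered Gaussian process with independent increments and variances $J_s$. So $\exp(-\lambda B_s-\lambda^2J_s/2)$ is a martingale of mean one. Apply Doob's maximal inequality with $\lambda=x/u$. ∎

For Remark 1, note that (5) gives $s\operatorname{Var}(\hat\mu_s^c)/\tau^2=\mathbb E[s/J_s]=1+q\,\mathbb E[1/\chi^2_{d+1}]$. This equals $(s-2)/(s-q-2)$ for $d\ge2$ and is infinite for $d=1$.

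**Proof of Lemma 2.** Write $v=V_{t,s}>0$. The upper bound follows from
$$t^{-2}=\mathbb P(Z_s>vS_s)\le\mathbb E\,e^{-v^2S_s^2/2}=(1+v^2/d)^{-d/2}.$$
The Student density is $\kappa(1+x^2/d)^{-(d+1)/2}$, where $\kappa=\mathbb ES_s/\sqrt{2\pi}$ is its value at zero. For a standard normal vector $g\in\mathbb R^d$ we have $|g|_2/\sqrt d\ge|g|_1/d$. So $\mathbb ES_s\ge\sqrt{2/\pi}$ and $\kappa\ge1/\pi$. The lower bound then follows from
$$t^{-2}\ge\frac1\pi\int_v^\infty\frac{x}{\sqrt d}\left(1+\frac{x^2}d\right)^{-(d+2)/2}\mathrm dx=\frac{(1+v^2/d)^{-d/2}}{\pi\sqrt d}.\qquad∎$$

**Proof of Lemma 3.** By (2), $U_{t,s}<\mu$ means $-Z_s>V_{t,s}S_s$, which has probability $t^{-2}$. The sample sizes with $d\le\sqrt t$ therefore contribute at most $t^{-3/2}$. Among the others, some $G_s$ fails with probability at most $4te^{-\gamma\sqrt t}$.

It remains to treat the case where $d>\sqrt t$, $G_s$ holds and $U_{t,s}<\mu$. Then $1\le J_s\le t$. By Lemma 2, (4) and $d\le t$, we also have $-Z_s\ge x$, where $x=\sqrt{0.99\log(t^3/\pi^2)}$.

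Cover $[1,t]$ by at most $1+4\log t$ intervals $[u,4u/3]$. If $J_s$ lies in such an interval, then $-Z_s\sqrt{J_s}\ge x\sqrt u$. By Lemma 1(c), each interval contributes at most $e^{-3x^2/8}\le3t^{-1.1}$. The total is at most
$$t^{-3/2}+4te^{-\gamma\sqrt t}+3(1+4\log t)\,t^{-1.1}\le c\,t^{-1.05}.\qquad∎$$

## B Regret Analysis of UCB-CV

Fix $i\ne i^\star$ and write $N=N_i(T)$, $n=n_i$ and $y=\Delta_i^2/(3\tau_i^2)$.

**Proof of Theorem 2.** Suppose arm $i$ is selected in round $t+1\le T$ after $s\ge n$ earlier plays. Then either the index of the optimal arm is below $\mu_{i^\star}$, or $U_{T,s,i}\ge U_{t,s,i}\ge\mu_{i^\star}$. Each $t$ and each $s$ occurs at most once, so Lemma 3 gives
$$\mathbb E[(N-n)_+]\le c\sum_{t\ge6}t^{-1.05}+\sum_{s=n}^{T}\mathbb P(U_{T,s,i}\ge\mu_{i^\star}).$$

For $s\ge n$ we have $d\log(1+y)\ge4\log T$. Hence $dy\ge4\log T$, and $V_{T,s}^2\le dy$ by Lemma 2. If $G_s$ holds for arm $i$ and $U_{T,s,i}\ge\mu_{i^\star}$, then (2) gives
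$$Z_s\ge\sqrt{3yJ_s}-V_{T,s}S_s\ge\left(\sqrt{2.97}-\sqrt{1.01}\right)\sqrt{dy}\ge0.71\sqrt{4\log T}\ge\sqrt{2\log T}.$$
This has probability at most $1/T$. So the second sum is at most $1+4\sum_{d\ge1}e^{-\gamma d}$, which proves the first claim.

The inequality $1/\log(1+y)\le1/y+1/2$ now gives
$$\mathbb EN\le\frac{12\tau_i^2\log T}{\Delta_i^2}+2\log T+Q+c_0+1.\tag{6}$$
Multiply by $\Delta_i$ and sum over $i$. ∎

**Proof of Corollary 1.** (a) Let $T\to\infty$, and put $m=n+\sqrt n$ and $a=T^4/(\pi^2m)$. Then $m\sim n\sim4\log T/\log(1+y)$, so $a^{1/m}\to1+y$. Theorem 2 and Markov's inequality give $\mathbb P(N\le m)\ge1-c_0/\sqrt n\to1$. On that event, Lemma 2 and (4) give
$$V_{T,N}^2\ge m\,(a^{1/m}-1)=(1+o(1))\,ny.$$
Hence, for large $T$,
$$\frac{4\tau_i^2}{\Delta_i^2}\,\mathbb E[V_{T,N}^2]\ge\left(\frac43-o(1)\right)n\ge n+c_0\ge\mathbb EN.$$

(b) The standard normal tail $\bar\Phi$ is convex and decreasing on $[0,\infty)$, and $\mathbb ES_s\le1$. By Jensen's inequality, $T^{-2}=\mathbb E\,\bar\Phi(V_{T,s}S_s)\ge\bar\Phi(V_{T,s})$. Since $-\log\bar\Phi(v)\sim v^2/2$, there is an absolute constant $T_1$ such that $V_{T,s}^2\ge3.5\log T$ for all $T\ge T_1$ and all $s$.

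For such $T$ and $\Delta_i\le\tau_i$, the first two terms of (6) add up to at most
$$\frac{14\tau_i^2\log T}{\Delta_i^2}\le\frac{4\tau_i^2\,\mathbb E[V_{T,N}^2]}{\Delta_i^2}.$$
For $T<T_1$, use $N\le T_1$. So $c_1=\max(c_0+1,T_1)$ works. ∎

## C Counterexample

**Proof of Proposition 1.** Fix an integer $m\ge2$, let $T\to\infty$, and put $\Delta=T^{2/(m+1/2)}$. Take $\mu_1=\Delta$, $\mu_2=0$ and $\tau_2=1$. By (2), we can choose $\tau_1>0$ so small that, with probability at least $1-T^{-2}$, every index of arm 1 up to time $T$ is at most $2\Delta$. Write $N=N_2(T)$ and $D=N-q-1$.

We first show that for $1\le k\le m$ and large $T$,
$$\mathbb P(D\le k)\le b_k\,\Delta^kT^{-2},\tag{7}$$
where $b_k$ depends only on $k$ and $q$. The implied constants below also depend only on $k$ and $q$.

If $D\le k$ and $T$ is large, then arm 1 has the largest index at some time $t\in[T/2,T]$. At that time arm 2 has $s=d+q+1$ samples, for some $1\le d\le k$. Outside an event of probability at most $T^{-2}$, (2) then gives, for arm 2,
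$$Z_s+V_{t,s}S_s\le2\Delta\sqrt s.$$
By the lower bound in Lemma 2, either $Z_s\le-\Delta$ or $S_s=O(\Delta T^{-2/d})$. The first event has probability at most $e^{-\Delta^2/2}\le T^{-2}$ for large $T$. The second has probability $O(\Delta^dT^{-2})$, because the standard normal density on $\mathbb R^d$ is bounded. Summing over $d\le k$ proves (7).

Since $\Delta^mT^{-2}\to0$, (7) gives $\liminf\mathfrak R_T/\Delta=\liminf\mathbb EN\ge m$.

On $\{D\ge2\}$ we have $(N-2)/(N-q-2)\le q+1$. So the modified right-hand side of (1), divided by $\Delta$, is at most
$$A+4(q+1)\,\mathbb E\left[\Delta^{-2}V_{T,N}^2\,\mathbf 1\{D\ge2\}\right].$$
By Lemma 2 and (7), the event $D=k$ with $2\le k\le m$ contributes to this expectation at most
$$kT^{4/k}\Delta^{-2}\cdot b_k\Delta^kT^{-2}=k\,b_k\left(\Delta T^{-2/k}\right)^{k-2}.$$
This equals $2b_2$ for $k=2$ and tends to zero for $3\le k\le m$. By Lemma 2 and (4), the event $D>m$ contributes at most $(m+1)T^{4/(m+1)}\Delta^{-2}$, which also tends to zero.

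The modified right-hand side, divided by $\Delta$, thus has limit superior at most $A+8(q+1)b_2$. This number does not depend on $m$. Choosing $m$ larger than it, and then $T$ large, completes the proof. ∎
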